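# The Exact Cost of Linear Compression: Sharp Dimension-independent Approximation on Manifolds using Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neural network sees its input only through the linear map in its first layer. Shi and Labate showed that, for Hölder exponents $\beta\le1$, this map can absorb all dependence on the ambient dimension $D$ when the data lie on a $d$-dimensional manifold. We determine how far this principle extends. Consider a transformer with a trainable embedding of width $m$ and $N$ further parameters, where $2d+1\le m\le\sqrt N$. On manifolds of bounded curvature, self-approach and volume, its worst-case error over all $D$ and all $\beta$-smooth targets is, up to logarithms,

$$N^{-\beta/d}+N^{-2/d}\,m^{-1/2-\min\{\beta-1,2\}/d}+N^{-4/d}\,m^{-2/d}.$$

A single-head transformer of bounded depth attains this rate with either ReLU or softmax attention. The lower bound holds for every stably parametrized architecture. We also obtain the dimension-independent rate of fully connected ReLU networks of width $W$ and polylogarithmic depth: it equals the intrinsic rate $W^{-2\beta/d}$ exactly when $\beta\le\min\{5,\,3+d/4\}$. The results are proved for every order of manifold smoothness $\alpha\ge2$.

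**Keywords:** approximation theory; dimension reduction; lower bounds; manifold hypothesis; scaling laws; transformer networks.

## 1. Introduction

Approximation rates on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ usually have an exponent governed by $d$ and a constant that grows with $D$. Labate and Shi removed this growth, first for fully connected networks [2] and then for transformers [1]. They compress the input once, by a matrix $U\in\mathbb R^{m\times D}$, and let a network whose size does not depend on $D$ do the rest. Their transformer theorem treats $\beta\le1$ and gives the rate $N^{-\beta/d_e}$, where the effective dimension $d_e$ exceeds $19000\,d$. This leaves a basic question.

*If the ambient dimension may enter only through one trainable linear map, what accuracy is possible for smooth targets, and how wide must that map be?*

Let $\alpha\ge2$ be the order up to which the geometry of $\mathcal M$ is controlled. The reach and volume assumptions of [1] correspond to $\alpha=2$. Theorems 1 and 2 show that, for $2d+1\le m\le\sqrt N$, the answer up to logarithms is

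$$\mathcal E(N,m):=N^{-\beta/d}+N^{-\alpha/d}\,m^{-1/2-\min\{\beta-1,\alpha\}/d}+N^{-2\alpha/d}\,m^{-\alpha/d}.\tag{1}$$

### 1.1. Why the embedding width matters

Already $2d+1$ linear measurements determine a point of $\mathcal M$, so further measurements might seem useless. However, $N$ parameters resolve the manifold only to accuracy $N^{-\alpha/d}$. The target still varies along the unresolved displacement, and the network must read this variation from $Ux$. The second term of (1) is the cost of reading its linear part. The third is the cost of reading its quadratic part.

We count $U$ separately from the other parameters, as is done in [1] and in empirical scaling laws [3]. The range $m\le\sqrt N$ contains the usual dense architectures, since one hidden layer of width $m$ already has $m^2$ weights.

### 1.2. Literature review

Intrinsic rates for ReLU networks were established in [4–7]. Jiao et al. [8] obtained prefactors polynomial in $D$. Nagler and Langer [9] proved the rate $(WL)^{-2\beta/d}$ for networks of width $W$ and depth about $L$ on sets of Minkowski dimension $d$, with constants depending on $D$. Random projections, analyzed for manifolds in [10], are used to weaken or remove the dependence on $D$ in [1,2,8,11–13].

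For transformers on manifolds and $\beta\le1$, Havrilla and Liao [14] obtained the intrinsic exponent with ReLU attention, and Z. Shi and Liao [15] obtained it with softmax attention. Both network sizes depend on $D$. Higher smoothness on full-dimensional domains is treated in [16,17]. To our knowledge, no earlier work determines the error as a function of the width of a trainable embedding.

Several of our tools are classical:

- Generic projection to dimension $2d+1$ goes back to Whitney [18].
- Estimating inner products with random signs is due to Alon et al. [19].
- Combining a coarse approximation with a randomized correction gives exponents of the form $1/2+a/d$ in the work of Makovoz [20] and Siegel and Xu [21].
- Addressing tokens through attention scores follows the spirit of [1,14].

### 1.3. Relationship Between Trainable and Random Embeddings

The matrix $U$ of [1] is random and unrelated to the target $f$. Proposition 1 shows that such matrices cannot attain (1) in general. Our embedding also contains gradients of $f$ on a coarse net, and random sketches composed with Hessians of $f$. The latter let the network evaluate quadratic forms of arbitrarily large rank without storing their coefficients outside $U$.

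### 1.4. Contributions

- *A sharp two-parameter law.* We prove matching bounds (1) for all $\beta>0$ and $\alpha\ge2$, uniformly in $D$.
- *The dimension-independent exponent of fully connected networks.* Theorem 3 identifies the largest usable smoothness as $\min\{5\alpha/2,\ 3\alpha/2+d/4\}$.
- *A polynomial advantage of training the embedding.* For $\alpha=2$ and $d\ge8$, the intrinsic rate is attainable up to $\beta=5$. Target-independent embeddings lose it beyond $\beta=4$, and bounded width loses it beyond $\beta=2$.
- *A multiscale construction.* We telescope local quadratic models whose Hessians lag behind their gradients, and sketch each increment at its own precision.

Section 2 fixes the setting, Section 3 states and proves the results, and Section 4 discusses their limits.

## 2. Notation and Definitions

We write $\|\cdot\|$ for Euclidean norms and the induced operator norms of multilinear maps, and $\varrho(t)=\max\{t,0\}$. Fix $d\in\mathbb N$, $\alpha\ge2$, $\beta>0$ and $\Gamma\ge1$. The positive constants $c,C$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on these quantities, and on the exponent $A$ when one is present. **They never depend on $D$, $N$ or $m$.**

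**Definition 1 (Hölder ball).** Let $k=\lceil\beta\rceil-1$. The norm $\|F\|_{C^\beta}$ is the maximum of $\sup\|\nabla^iF\|$, $0\le i\le k$, and the Hölder constant of $\nabla^kF$ with exponent $\beta-k$. We write $\mathcal H_D$ for the set of $f:\mathbb R^D\to\mathbb R$ with $\|f\|_{C^\beta}\le1$.

We use operator norms because coordinatewise bounds on derivatives hide powers of $D$.

**Definition 2 (Manifold class).** The class $\mathfrak M_D$ consists of the compact connected smooth $d$-dimensional submanifolds $\mathcal M$ of the unit ball of $\mathbb R^D$, without boundary and of volume at most $\Gamma$, that have the following property. Let $\pi_z$ be the orthogonal projection onto the tangent space $T_z$. For every $z\in\mathcal M$ there is a map $\varphi_z$ from the open ball of radius $1/\Gamma$ in $T_z$ to $\mathcal M$, whose image contains $\mathcal M\cap B(z,1/\Gamma)$, such that

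$$\varphi_z(0)=z,\qquad \pi_z(\varphi_z(t)-z)=t,\qquad \|\varphi_z\|_{C^\alpha}\le\Gamma .$$

For $\alpha=2$ this is the standard local description of a manifold whose reach is bounded below [22,23]. For $r\le1$, the set $\mathcal M\cap B(z,r)$ contains $\varphi_z(B(0,r/\Gamma))$ and so has volume at least $cr^d$. Hence

$$\text{every } r\text{-separated subset of }\mathcal M\text{ has at most } Cr^{-d}\text{ points.}\tag{2}$$

**Definition 3 (Transformer, after [1]).** Let $U\in\mathbb R^{m\times D}$ and let $l$ be a multiple of $m$. The matrix $E(x)\in\mathbb R^{d_{\rm embd}\times l}$ has $l/m$ copies of $(Ux)^\top$ in its first row and zeros elsewhere. Its columns are the tokens. A transformer applies $L_T$ blocks to $E(x)+P$, where $P$ is a trainable matrix, and outputs the sum of the first row. A block maps $X$ to $X'+\mathrm{FFN}(X')$, where

$$X'=X+\mathsf VX\,\mathrm{act}\big((\mathsf KX)^\top\mathsf QX\big).$$

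Here $\mathrm{act}$ is entrywise ReLU or columnwise softmax, and $\mathrm{FFN}$ applies one ReLU network to every token. We call $m$ the *embedding width*. The *size* is the number of parameters outside $U$, including the entries of $P$.

**Definition 4 (Stable model).** Let $A\ge2$. An *$(N,m,A)$-model* is a family of maps $x\mapsto g_\theta(Ux)$, where $\theta\in\mathbb R^N$ and $U\in\mathbb R^{m\times D}$ have entries in $[-N^A,N^A]$. We require $(\theta,y)\mapsto g_\theta(y)$ to be $\exp(\log^AN)$-Lipschitz for such $\theta$ and $\|y\|\le N^{A+2}$.

Transformers of bounded total depth have Lipschitz constant $N^{O(1)}$ on these sets, and ReLU networks of depth $L$ have constant $N^{O(L)}$. Thus, for large $N$, Definition 4 covers both, provided $L$ is polylogarithmic and the parameters are polynomially bounded.

## 3. Results

**Theorem 1 (Upper bound).** *Let $N\ge C$ and $2d+1\le m\le\sqrt N$. For either type of attention, there is a transformer architecture of embedding width $m$ and size at most $N$ with the following property. For every $D$, $\mathcal M\in\mathfrak M_D$ and $f\in\mathcal H_D$, some choice of parameters bounded by $N^C$ gives*

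$$\max_{x\in\mathcal M}|T(x)-f(x)|\le(\log N)^C\,\mathcal E(N,m).$$

*The error $CN^{-\min\{\alpha,\beta\}/d}$ is attainable without logarithms. There are at most $C$ blocks, and the token dimension and feed-forward depth and width are absolute constants.*

**Theorem 2 (Lower bound).** *Let $\Gamma\ge\Gamma_0(d,\alpha)$, $N\ge C$ and $1\le m\le\sqrt N$. There is $D\le N^2$ such that, for every $(N,m,A)$-model on $\mathbb R^D$, some $\mathcal M\in\mathfrak M_D$ and $f\in\mathcal H_D$ satisfy*

$$\inf_{\theta,U}\|g_\theta(U\,\cdot)-f\|_{L^1(\mathcal M)}\ge(\log N)^{-C}\,\mathcal E(N,m).$$

The infimum lets $U$ depend on both $\mathcal M$ and $f$. Since the volume is bounded, (1) is the rate in every $L^p(\mathcal M)$, $1\le p\le\infty$.

Let $\mathcal N_D(W,A)$ be the class of fully connected ReLU networks on $\mathbb R^D$ with at most $W$ neurons per hidden layer, depth at most $\log^AW$, and parameters bounded by $W^A$.

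**Theorem 3 (Fully connected networks).** *Let $\Gamma\ge\Gamma_0(d,\alpha)$, fix $A$ sufficiently large, and put*

$$\beta^*=\min\Big\{\frac{5\alpha}2,\ \frac{3\alpha}2+\frac d4\Big\}.$$

*For $W\ge C$, the quantity*

$$\sup_D\ \sup_{\mathcal M\in\mathfrak M_D}\ \sup_{f\in\mathcal H_D}\ \inf_{\Phi\in\mathcal N_D(W,A)}\ \max_{\mathcal M}|\Phi-f|$$

*lies within a factor $(\log W)^C$ of $W^{-2\min\{\beta,\beta^*\}/d}$.*

**Proposition 1 (Target-independent embeddings).** *Under the hypotheses of Theorem 2, there is $D\le N^2$ such that every $(N,m,A)$-model admits an $\mathcal M\in\mathfrak M_D$ with the following property. For every distribution of $U$, some $f\in\mathcal H_D$ satisfies, with probability at least $2/3$,*

$$\inf_\theta\|g_\theta(U\,\cdot)-f\|_{L^1(\mathcal M)}\ge(\log N)^{-C}\big(N^{-\alpha/d}m^{-1/2}+N^{-2\alpha/d}\big).$$

**Remark 1.** A bounded Hölder function of exponent $\beta\le1$ on $\mathcal M$ extends to $\mathbb R^D$ with the same constants. After rescaling, Theorem 1 therefore applies in the setting of [1]. It replaces $d_e$ by $d$, uses boundedly many blocks, and covers softmax attention, as requested there. Unlike [1], we do not compute the constants.

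**Remark 2.** A fixed smooth manifold satisfies Definition 2 for every $\alpha$, with $\Gamma$ depending on $\alpha$. Theorem 2 tells us how many derivatives of the manifold a dimension-independent constant must involve.

**Example 1 (Choosing the embedding width).** For $\alpha<\beta\le\beta^*$, formula (1) shows that the intrinsic rate $N^{-\beta/d}$ is reached, up to logarithms, exactly from $m=N^\omega$ onward, where

$$\omega=\max\Big\{\frac{\beta-\alpha}{d/2+\min\{\beta-1,\alpha\}},\ \frac{\beta-2\alpha}{\alpha}\Big\}.$$

For $\alpha=2$ and $d=20$, the values $\beta=3,\ 4,\ 4.5,\ 5$ require $\omega=\frac1{12},\ \frac16,\ \frac14,\ \frac12$, respectively.

### 3.1. Proof of Theorem 1

We need three lemmas.

**Lemma 1 (Coordinates).** *For $\mathcal M\in\mathfrak M_D$ there is $U_0\in\mathbb R^{(2d+1)\times D}$ with $\|U_0\|\le1$ and $\|U_0(x-x')\|\ge c\|x-x'\|$ on $\mathcal M$. For each $z\in\mathcal M$ there is a polynomial map $\phi_z:\mathbb R^{2d+1}\to\mathbb R^D$, with degree and coefficient norms at most $C$, such that*

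$$\|x-\phi_z(U_0x)\|\le C\|x-z\|^\alpha\qquad(x\in\mathcal M).$$

**Proof.** Let $\Sigma$ be the set of unit secants of $\mathcal M$, and use the boundedly many charts centered on a $1/(4\Gamma)$-net. Two points at distance at most $1/(2\Gamma)$ lie in a common chart, say as $\varphi(t)$ and $\varphi(t+\rho v)$ with $\|v\|=1$. Their unit secant is the normalization of $\int_0^1\nabla\varphi(t+s\rho v)v\,ds$. This vector has norm at least $1$ and is Lipschitz in the $2d$-dimensional parameter $(t,\rho,v)$. For more distant pairs, the unit secant is Lipschitz in the two points. Hence $\Sigma$ has $\epsilon$-nets of size $C\epsilon^{-2d}$.

Let $\Pi_0$ project onto the span of a $1/2$-net of $\Sigma$. Its rank is at most $C$, and $\|\Pi_0v\|\ge1/2$ on $\Sigma$. Let $G$ be a standard Gaussian matrix from this span to $\mathbb R^{2d+1}$, and choose $C_1$ with $\mathbb P(\|G\|>C_1)\le1/4$. For $v\in\Sigma$ we have $\mathbb P(\|G\Pi_0v\|\le2C_1\epsilon)\le C\epsilon^{2d+1}$. For a small constant $\epsilon$, a union bound over an $\epsilon$-net yields $G$ with $\|G\|\le C_1$ and $\|G\Pi_0v\|\ge C_1\epsilon$ on all of $\Sigma$. Put $U_0=G\Pi_0/C_1$.

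Unit tangent vectors are limits of unit secants, so $U_0|_{T_z}$ has a left inverse $L$ of norm at most $C$. Let $p$ be the Taylor polynomial of $\varphi_z$ of degree $\lceil\alpha\rceil-1$. If $\rho=\|x-z\|<1/\Gamma$, then $x=\varphi_z(t)=p(t)+O(\rho^\alpha)$ with $\|t\|\le\rho$. Thus

$$s:=L(U_0x-U_0z)=t+R(t)+O(\rho^\alpha),$$

where $R$ is a polynomial with bounded coefficients and no constant or linear term. The iterates $t_0=s$, $t_{i+1}=s-R(t_i)$ are polynomials in $U_0x$. By induction, $\|t_i-t\|\lesssim\rho^{\min\{i+2,\alpha\}}$. Take $\phi_z=p(t_{\lceil\alpha\rceil})$. For $\rho\ge1/\Gamma$ the estimate follows from boundedness. □

**Lemma 2 (Sketching).** *Let $S$ have $r$ rows and independent uniform entries in $\{\pm r^{-1/2}\}$. For fixed vectors $a,b$ and $t\ge1$,*

$$\mathbb P\big(|\langle Sa,Sb\rangle-\langle a,b\rangle|>t\,r^{-1/2}\|a\|\|b\|\big)\le2e^{-ct}.$$

This is Bernstein's inequality for an average of $r$ independent products of sub-Gaussian variables [24, Sections 2.7–2.8].

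A *circuit* is a list of nodes. Each node is an input coordinate, a constant, or a gate with value $\sum_ea_eb_e$ or $\varrho(\sum_ea_eb_e)$, where $a_e,b_e$ are values of earlier nodes. Its size is the number of nodes plus the number of products. Its depth is the length of the longest chain of gates.

**Lemma 3 (Simulation).** *Suppose a circuit with $m$ inputs has size $s$ and depth $L\ge1$, and all its nodes are bounded by $B$ on a set $Y\subset\mathbb R^m$. Let $l$ be a multiple of $m$ with $8s\le l\le B$, and let $0<\eta<1$. For either attention, a transformer with $l$ tokens and $O(L)$ blocks reproduces the circuit within $\eta$ whenever $Ux\in Y$. Its token dimension and feed-forward sizes are absolute constants, and its parameters outside $U$ are bounded by $(B/\eta)^{O(L)}$.*

**Proof.** Assign one token to each node, inputs first, with the first coordinate serving as its register. Assign two tokens, with signs $\sigma=\pm1$, to each product. The column of $P$ at token $i$ stores the following:

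- the number $1$, flags for the token's type and sign, and its value if it is a constant;
- the index $i$ and its square;
- for a product token, the indices $k_i,k_i'$ of its factors and the index $o_i$ of its gate, with their squares. These indices are zero for other tokens.

A feed-forward sublayer of fixed size can overwrite a coordinate, because $t=\varrho(t)-\varrho(-t)$ cancels the residual connection. It can clip to $[-B,B]$. It can also multiply a clipped value $t$ by a flag $\iota\in\{0,1\}$, using $\varrho(t-B(1-\iota))-\varrho(-t-B(1-\iota))$. We clip after every operation. A first block initializes the registers.

Consider ReLU attention, with query $i$ and key $j$. The score $1-(j-k_i)^2$ is bilinear in the two tokens, and its ReLU is the indicator of $j=k_i$. Two blocks therefore copy the factor values $a,b$ into each product token and form $\sigma a,\sigma b$. A third block uses the score $\sigma_ja_j-B(o_j-i)^2$ and the value $\sigma_jb_j$. Gate $i$ then receives

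$$\sum_eb_e\big(\varrho(a_e)-\varrho(-a_e)\big)=\sum_ea_eb_e .$$

The feed-forward sublayer applies $\varrho$ where required, updates the gate registers and clears the working coordinates. After $L$ such rounds every register is correct. A last block erases all registers except the output.

For softmax, copy with the scores $-\tau(j-k_i)^2$. In the third block use the scores $\lambda\sigma_ja_j-\tau(o_j-i)^2$ and the values $\sigma_jb_j/\lambda$, where $\lambda\le1/B$. Up to an error $O(lB\lambda^{-1}e^{-\tau})$, a gate with $k$ products receives

$$\frac{\sum_eb_e\sinh(\lambda a_e)}{\lambda\sum_e\cosh(\lambda a_e)}=\frac1k\sum_ea_eb_e+O(\lambda^2B^4).$$

Cancel the factor $1/k$ by following each gate with a gate that multiplies by $k$. This at most quadruples the size and doubles the depth. Errors grow by a factor $O(B)$ per round, so $\lambda=(\eta/B)^{CL}$ and $\tau=1/\lambda$ suffice. □

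The proof of the theorem has five stages: localization, telescoping, sketching, construction of the embedding, and realization.

**Proof of Theorem 1.** Fix integers $J\ge1$ and $0\le I\le J/2$. Eventually $2^{dJ}$ and $2^{dI}$ will equal $N$ and $m$ up to logarithms. Write $y=U_0x$.

**Step 1: Localize.** For $0\le j\le J$, let $Z_j$ be a maximal $2^{-j}$-separated subset of $\mathcal M$. By (2), $|Z_j|\lesssim2^{dj}$. For $j\ge1$, give each point of $Z_j$ a nearest point of $Z_{j-1}$ as its parent. The ancestors $z_j\in Z_j$ of a point $z=z_J\in Z_J$ satisfy $\|z-z_j\|\le2^{1-j}$.

The functions

$$\chi_\nu(y)=\prod_{i=1}^{2d+1}\varrho(1-|2^Jy_i-\nu_i|),\qquad\nu\in\mathbb Z^{2d+1},$$

form a partition of unity. Call $\nu$ *active* if $\chi_\nu(U_0x_\nu)\ne0$ for some $x_\nu\in\mathcal M$, and choose $z(\nu)\in Z_J$ within $2^{-J}$ of $x_\nu$. Each $z$ is chosen at most $C$ times, so there are $O(2^{dJ})$ active indices. By Lemma 1, if $x\in\mathcal M$ and $\chi_\nu(y)\ne0$, then $x$ lies in $\mathcal M_{z(\nu)}$, where $\mathcal M_z:=\mathcal M\cap B(z,C2^{-J})$. It therefore suffices to approximate $f$ on each $\mathcal M_z$ by a function $F_z$ and to take

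$$F=\sum_{\nu\text{ active}}\chi_\nu(y)F_{z(\nu)}.\tag{3}$$

The simplest choice of $F_z$ is the Taylor polynomial of $f$ at $z$, evaluated at $\phi_z(y)$. Its error is

$$O\big(2^{-J\alpha\min\{\beta,1\}}+2^{-J\beta}\big)=O\big(2^{-J\min\{\alpha,\beta\}}\big).$$

With this choice, (3) is a circuit in $y$ of bounded depth and size $O(2^{dJ})$. Lemma 3 gives the assertion without logarithms, and hence the theorem for $\beta\le\alpha$. From now on let $\beta>\alpha$.

**Step 2: Telescope quadratic models.** Let $\Pi$ project onto the span $\mathcal L$ of a $2^{-3\alpha J}$-net of $\mathcal M$, so that $\dim\mathcal L\le2^{CJ}$. Put $u=\Pi x$. Then $|f(x)-f(u)|\le2^{-3\alpha J}$ on $\mathcal M$. All derivatives below are those of $f|_{\mathcal L}$.

Fix $z\in Z_J$ and $x\in\mathcal M_z$. Let $u_j=\Pi\phi_{z_j}(y)$, and let $f_j$ be the Taylor polynomial of degree $\lceil\beta\rceil-1$ at $\Pi z_j$. Lemma 1 and Taylor's theorem give

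$$\|u-u_j\|\lesssim2^{-\alpha j},\qquad\|\nabla^k(f-f_j)(u_j)\|\lesssim2^{-(\beta-k)j}\quad(k=0,1,2).\tag{4}$$

Define the lagged level $i(j)=\max\{0,j-J+I\}$ if $\beta>2\alpha$, and $i(j)=0$ otherwise. Set

$$\gamma_j=\nabla f_j(u_j),\qquad H_j=\begin{cases}\nabla^2f_{i(j)}(u_{i(j)}),&i(j)\ge1,\\0,&i(j)=0,\end{cases}\qquad\kappa_j=2^{-\alpha i(j)}.$$

The quantities $u_j,\gamma_j,H_j$ are polynomials in $y$ with bounded degree and coefficient norms. Since $2I\le J$, we have $H_I=0$. Moreover,

$$\|\nabla^2f(v)-H_j\|\lesssim\kappa_j\qquad\text{whenever }\|v-u\|\lesssim2^{-\alpha j}.\tag{5}$$

This is immediate if $i(j)=0$. Otherwise $\beta-2>2\alpha-2\ge\alpha$, the Hessian is Lipschitz, and (5) follows from (4) at level $i(j)\le j$.

For $v\in\mathcal L$, define

$$Q_j(v)=\langle\gamma_j,v-u_j\rangle+\tfrac12\langle H_j(v-u_j),v-u_j\rangle .$$

Expanding $f$ at $u_J$ and using (4) and (5), we obtain

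$$|f(u)-f_J(u_J)-Q_J(u)|\lesssim2^{-\beta J}+\kappa_J2^{-2\alpha J}.\tag{6}$$

Put $\Delta_j=H_j-H_{j-1}$ and $\zeta_j=\gamma_j-\gamma_{j-1}-H_{j-1}(u_j-u_{j-1})$. Up to a term independent of $v$,

$$(Q_j-Q_{j-1})(v)=\langle\zeta_j+\tfrac12\Delta_j(v-u_j),\,v-u_j\rangle.\tag{7}$$

Apply (4) and (5), integrating the Hessian between $u_{j-1}$ and $u_j$. This gives

$$\|\Delta_j\|\lesssim\kappa_j,\qquad\|\zeta_j\|\lesssim\lambda_j:=2^{-(\beta-1)j}+\kappa_j2^{-\alpha j}.\tag{8}$$

**Step 3: Sketch the increments.** Let $r_j=2^{d\min\{I,J-j\}}$. For $I<j\le J$, let $S_j:\mathcal L\to\mathbb R^{r_j}$ be a sign matrix as in Lemma 2, written in an orthonormal basis of $\mathcal L$. Define

$$R_j(v)=\big\langle S_j\big(\zeta_j+\tfrac12\Delta_j(v-u_j)\big),\,S_j(v-u_j)\big\rangle,$$

$$F_z=f_J(u_J)+\langle\gamma_I,u-u_J\rangle+\sum_{j=I+1}^J\big(R_j(u)-R_j(u_J)\big).\tag{9}$$

If every $S_j$ were the identity, (7) would give $F_z=f_J(u_J)+Q_J(u)$. To bound the effect of sketching, write $w=u-u_J$ and $e=u_J-u_j$. Then

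$$R_j(u)-R_j(u_J)=\big\langle S_j\big(\zeta_j+\tfrac12\Delta_j(e+w)\big),S_jw\big\rangle+\tfrac12\langle S_j\Delta_jw,S_je\rangle .$$

By (4) and (8), in each term the norms of the two vectors being sketched have product $O(\lambda_j2^{-\alpha J})$.

Since $\|S_j\|^2\le\dim\mathcal L$, the sketching error is $2^{CJ}$-Lipschitz in $x$ for every choice of signs. It is therefore determined within $2^{-3\alpha J}$ by its values on a net of $\mathcal M_z$ with $2^{O(J)}$ points. Apply Lemma 2, with $t$ a large multiple of $J$, to all net points, all $z$ and all $j$. By the union bound there is one choice of the matrices such that, on every $\mathcal M_z$,

$$|F_z-f_J(u_J)-Q_J(u)|\lesssim J^2\,2^{-\alpha J}\max_{I\le j\le J}\lambda_jr_j^{-1/2}+J2^{-3\alpha J}.$$

Each of the two summands of $\lambda_jr_j^{-1/2}$ decreases for $I\le j\le J-I$ and is a geometric sequence for $J-I\le j\le J$. Its maximum is thus attained at $j=I$ or $j=J$. Consequently

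$$\max_j\lambda_jr_j^{-1/2}\lesssim2^{-I(d/2+\min\{\beta-1,\alpha\})}+2^{-(\beta-1)J}+\kappa_J2^{-\alpha J}.$$

If $\beta\le2\alpha$, then $\kappa_J2^{-2\alpha J}\le2^{-\beta J}$. Otherwise $\kappa_J=2^{-\alpha I}$. Together with (6), this proves

$$\sup_{\mathcal M_z}|F_z-f|\lesssim J^2\,\mathcal E(2^{dJ},2^{dI}).\tag{10}$$

**Step 4: Build the embedding.** Let $U$ consist of the following rows.

1. The rows of $U_0$.
2. For each $z_I\in Z_I$, the coefficient vectors of the polynomial $\gamma_I$.
3. For each $j$, the rows of $S_j\Pi$.
4. For each $j$ with $i=i(j)\ge1$, the rows of $S_j\Delta\Pi$, where $\Delta$ runs over the operator coefficients of all the polynomials $\Delta_j$.

In item 4, the polynomial $\Delta_j$ depends only on $z_i\in Z_i$, and $r_j=2^{d(I-i)}$. Level $j$ therefore needs $O(2^{di}r_j)=O(2^{dI})$ rows. This count is the purpose of the lag. Altogether $U$ has $O(J2^{dI})$ rows and norm at most $2^{CJ}$.

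**Step 5: Realize the approximant.** Rewrite (9) as

$$F_z=p_z(y)+\langle\gamma_I,u\rangle+\sum_jR_j(u),\tag{11}$$

where $p_z$ is a single scalar polynomial of bounded degree. The second term involves boundedly many coordinates of $Ux$.

The term $R_j(u)$ depends on $z$ only through $z_j$. It is an inner product of length $r_j$. Each entry of its two factors is a polynomial of bounded degree in $y$ and boundedly many coordinates of $Ux$. Evaluating it for all $z_j\in Z_j$ takes $O(2^{dj}r_j)=O(2^{dJ})$ operations. Thus (3) is a circuit in $Ux$ of bounded depth and size $O(J2^{dJ})$, whose nodes are bounded by $2^{CJ}$.

Take a large constant $C_2$, and let $J$ be maximal with $C_2J2^{dJ}\le N$. If $m<C_2J$, the bound of Step 1 already proves the theorem. Otherwise let $I\le J/2$ be maximal with $C_2J2^{dI}\le m$, and pad $U$ with zero rows. Then $2^{dJ}\gtrsim N/\log N$ and, since $m\le\sqrt N$, also $2^{dI}\gtrsim m/\log N$. Lemma 3 with $\eta=N^{-\beta/d}$ and estimate (10) complete the proof. □

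### 3.2. Proofs of Theorem 2 and Proposition 1

**Discretization.** Let $D\le N^2$ and $\Lambda=4\log^AN$. Round the entries of $\theta$ and $U$ to a grid of mesh $\exp(-3\log^AN)$ in $[-N^A,N^A]$. For large $N$ this gives a finite subfamily $\mathcal F$ with

$$\log|\mathcal F|\le\Lambda(N+mD).\tag{12}$$

It approximates every member of the model within $\exp(-\log^2N)$ on the unit ball. This error is smaller than every power of $1/N$, so it suffices to treat $\mathcal F$.

**Manifolds with two scales.** Fix a smooth closed connected hypersurface $\mathcal M_0\subset B(0,1/2)\subset\mathbb R^{d+1}$ containing a flat $d$-cube $\Omega$. Fix a smooth $\psi:\mathbb R^{d+1}\to[0,1]$, compactly supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$.

Given integers $K,K'\ge1$, put $h=c_0K^{-1/d}$ and $\delta=c_0^2(KK')^{-1/d}$, where $c_0=c_0(d)$ is small. Choose $K$ disjoint balls $B(t_a,h)$ centered in $\Omega$, with centers at distance at least $h$ from its boundary. Inside each $B(t_a,h/2)$, choose $K'$ disjoint balls $B(t_{ab},\delta)$ centered in $\Omega$. For unit vectors $\xi_{ab}\in\mathbb R^n$, define

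$$p(t)=h^\alpha\sum_a\psi\Big(\frac{t-t_a}h\Big)e_a\in\mathbb R^K,\qquad q(t)=\delta^\alpha\sum_{a,b}\psi\Big(\frac{t-t_{ab}}\delta\Big)\xi_{ab}\in\mathbb R^n,$$

$$\mathcal M=\{(t,p(t),q(t)):t\in\mathcal M_0\}\subset\mathbb R^D,\qquad D=d+1+K+n.$$

The supports in each sum are disjoint. Hence the graph map has $C^\alpha$ norm bounded in terms of $d$ and $\alpha$, and it does not decrease distances. Compose it with a chart of $\mathcal M_0$ and then with $\pi_z$. The result is a map between $d$-dimensional spaces, with bounded $C^\alpha$ norm and with derivative bounded below at the base point. The inverse function theorem gives the charts of Definition 2. The volume is bounded as well. Thus $\mathcal M\in\mathfrak M_D$ for $\Gamma\ge\Gamma_0(d,\alpha)$.

We denote the coordinates of $\mathbb R^D$ by $(t,p,q)$. The manifold contains the flat discs

$$\Omega_{ab}=\{(t,h^\alpha e_a,\delta^\alpha\xi_{ab}):t\in\Omega,\ \|t-t_{ab}\|<\delta/2\},$$

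each of volume $c/(KK')$. Let $\mathrm{err}_{ab}(F)$ be the mean of $|F-f|$ over $\Omega_{ab}$.

**Lemma 4.** *Suppose each pair $(a,b)$ carries its own independent random variable, which determines $\Omega_{ab}$ and the restriction of $f$ to it. Suppose that for every $F\in\mathcal F$, at least half of the pairs satisfy $\mathbb P(\mathrm{err}_{ab}(F)\ge\varepsilon)\ge1/4$. If $KK'\ge128\log(4|\mathcal F|)$, then with probability at least $3/4$,*

$$\min_{F\in\mathcal F}\|F-f\|_{L^1(\mathcal M)}\ge c\varepsilon .$$

**Proof.** For fixed $F$, the expected number of discs with error at least $\varepsilon$ is at least $KK'/8$. By Hoeffding's inequality, this number falls below $KK'/16$ with probability at most $e^{-KK'/128}$. Take a union bound over $\mathcal F$ and sum over the discs. □

Polynomial targets below are understood to be multiplied by a fixed smooth function of $\|x\|^2$ that equals $1$ for $\|x\|\le1$ and vanishes for $\|x\|\ge2$. A homogeneous polynomial of degree at most three that is bounded on the unit ball then has $C^\beta$ norm bounded independently of $D$, by polarization. A small factor $c$ puts it in $\mathcal H_D$.

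**Proof of Theorem 2.** We treat the three terms of (1) separately and use the construction for the largest. Let $C_1$ be a large constant.

**Step 1: The first term.** Take $K=n=1$, $K'=\lceil C_1\Lambda N\rceil$ and $\xi_{1b}=1$. With independent uniform signs $\sigma_b$, let

$$f=c\,\delta^\beta\sum_b\sigma_b\,\psi\Big(\frac{t-t_{1b}}\delta\Big)\in\mathcal H_D .$$

For fixed $F$ and $b$, at least one of the two signs gives $\mathrm{err}_{1b}(F)\ge c\delta^\beta$. Lemma 4 and (12) give the lower bound $c(\Lambda N)^{-\beta/d}$.

**Step 2: The second term.** We may assume $\beta>\alpha$, since otherwise the first term dominates. Take $K=n=4m$ and $K'=\lceil C_1\Lambda N/m\rceil$. Because $m^2\le N$, we have $mD\lesssim N$, so the size condition of Lemma 4 holds. Let the $\xi_{ab}$ be independent and uniform on the sphere.

If $\beta\ge\alpha+1$, put $f=c\langle p,q\rangle$. Otherwise put

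$$f=c\,h^\beta\sum_a\psi\Big(\frac{t-t_a}h\Big)\,\vartheta\Big(\frac{q_a}h\Big),$$

where $\vartheta$ is smooth, compactly supported and equal to the identity on $[-1,1]$. The summands have disjoint supports, so $f\in\mathcal H_D$. In both cases,

$$f=\mu\,\langle e_a,\xi_{ab}\rangle\ \text{ on }\Omega_{ab},\qquad\mu=c\,h^{\min\{\beta-1,\alpha\}}\delta^\alpha .$$

Fix $F=g_\theta(U\,\cdot)$, and let $\Pi_U$ project $\mathbb R^n$ onto $\{v:U(0,0,v)=0\}$. This space has dimension at least $3n/4$, so $\sum_a\|\Pi_Ue_a\|^2\ge3n/4$. It follows that

$$\|\Pi_Ue_a\|\ge\tfrac12\quad\text{for at least two thirds of the indices }a.\tag{13}$$

The reflection $\xi_{ab}\mapsto\xi_{ab}-2\Pi_U\xi_{ab}$ preserves the law of $\xi_{ab}$ and the values of $F$ on the disc. It changes the value of $f$ by $2\mu|\langle\Pi_Ue_a,\xi_{ab}\rangle|$ in absolute value. For $a$ as in (13), this change is at least $2c\mu/\sqrt m$ with probability at least $1/2$. On that event, the original disc or its reflection has error at least $c\mu/\sqrt m$. Therefore

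$$\mathbb P\big(\mathrm{err}_{ab}(F)\ge c\mu/\sqrt m\big)\ge\tfrac14 .$$

Lemma 4 gives the lower bound $c(\Lambda N)^{-\alpha/d}m^{-1/2-\min\{\beta-1,\alpha\}/d}$.

**Step 3: The third term.** Take

$$K=\lceil C_1\Lambda m\rceil,\qquad n=K'=\lceil C_1\Lambda N/m\rceil\ge K .$$

Then $N+mD\le(d+4)mK'$, while $KK'\ge C_1\Lambda mK'$. The size condition of Lemma 4 thus holds, with every entry of $U$ counted.

Let $O_1,\dots,O_K$ be independent Haar-distributed orthogonal $n\times n$ matrices, and let $\xi_{ab}$ be the columns of $O_a$. With independent uniform signs $\sigma_{ab}$, put

$$G_a=\sum_b\sigma_{ab}\,\xi_{ab}\xi_{ab}^\top,\qquad f=c\sum_ap_a\langle G_aq,q\rangle .$$

On $\Omega_{ab}$ we have $f=c\,\sigma_{ab}h^\alpha\delta^{2\alpha}$. Condition on the $O_a$ and argue as in Step 1. With probability at least $3/4$, every $F\in\mathcal F$ has $L^1$ error at least

$$c\,h^\alpha\delta^{2\alpha}\gtrsim(\Lambda m)^{-\alpha/d}(\Lambda^2N)^{-2\alpha/d}.$$

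It remains to bound the cubic form independently of the dimension. Fix unit vectors $p,q$. Given the signs, $\langle G_aq,q\rangle$ is distributed as $\sum_b\sigma_{ab}v_b^2$ with $v$ uniform on the sphere. This is a $2$-Lipschitz function of $v$ with mean $n^{-1}\sum_b\sigma_{ab}$. Concentration on the sphere [24, Section 5.1], followed by Hoeffding's lemma for the signs, gives

$$\mathbb E\exp\big(\lambda\langle G_aq,q\rangle\big)\le\exp(C\lambda^2/n)\qquad(\lambda\in\mathbb R).$$

By independence in $a$,

$$\mathbb P\Big(\Big|\sum_ap_a\langle G_aq,q\rangle\Big|>s\Big)\le2e^{-cns^2}.$$

Choose $1/4$-nets of the two spheres, with at most $9^{K+n}\le9^{2n}$ pairs in total. The supremum over unit $p,q$ is at most three times the maximum over these pairs. For a large absolute constant $s$, it is therefore at most $3s$ with probability at least $3/4$. On this event $f\in\mathcal H_D$, provided $c$ is small. The two events intersect, which gives the third term.

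In all three steps $D\le N^2$ for large $N$. □

**Proof of Proposition 1.** Take $K=1$ and $K'=\lceil C_1\Lambda N\rceil$.

For the first term, let $n=4m$, draw the $\xi_{1b}$ uniformly, and consider the targets $f_i=cq_i$, $i\le n$. Apply the reflection argument of Step 2 to all pairs $(F,i)$ with $F\in\mathcal F$ and $\|\Pi_Ue_i\|\ge1/2$. The union bound of Lemma 4 gives one manifold on which every such pair has error at least $c\delta^\alpha/\sqrt m$. The rounding of $U$ does not involve $\theta$. By (13), every $U$ therefore fails on two thirds of the targets, for all $\theta$.

For the second term, let $n=K'$, $\xi_{1b}=e_b$ and $f_\sigma=c\sum_b\sigma_bq_b^2$. For fixed $U$, only $\theta$ must be discretized. Lemma 4 gives error at least $c\delta^{2\alpha}$ for three quarters of the sign vectors.

In either case, averaging over the distribution of $U$ produces a target on which $U$ fails with probability at least $2/3$. □

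### 3.3. Proof of Theorem 3

First observe that

$$\mathcal E(w^2,w)\asymp w^{-2\min\{\beta,\beta^*\}/d}.\tag{14}$$

For $\beta\ge\alpha+1$ this is immediate from (1). For $\beta<\alpha+1$ we have $\beta\le2\alpha-1$ and $\beta\le\beta^*$, and the first term dominates.

The class $\mathcal N_D(W,A)$ is contained in an $(N,W,A')$-model with $N=\lceil CW^2\log^AW\rceil$ and a constant $A'$. Theorem 2 and (14) give the lower bound.

For the upper bound, take $J=2I$ and $w=2^{dI}$ in Section 3.1. If $\beta\le\alpha$, use the polynomials $F_z$ of Step 1 there. The network will retrieve only the coefficients needed at the current input.

**Step 1: Tables.** We use the two-stage memorization device familiar from [12,25]. Consider a table with $k$ distinct integer keys and entries in $[-B,B]^r$, where $r\le w'$ and $kr\le w'^2$. We claim that a ReLU network of width $O(w')$ and bounded depth evaluates it exactly.

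Split the sorted keys into $O(w')$ consecutive groups of at most $\lfloor w'/r\rfloor$ keys. On integer inputs, the indicator of an interval is a combination of four ReLUs, so one layer identifies the group of the input key $\kappa$. A linear map of these indicators returns the keys $\kappa_i$ and entries $v_i$ of that group, which are $O(w')$ numbers. Short groups are padded with zero entries. The required entry is

$$\sum_i\big[\varrho(v_i-B|\kappa-\kappa_i|)-\varrho(-v_i-B|\kappa-\kappa_i|)\big].\tag{15}$$

**Step 2: Addresses.** Split $\mathbb Z^{2d+1}$ into its residue classes modulo $4$. Fix one class, and let $\chi$ be the sum of its functions $\chi_\nu$. Then $\chi$ is a product of factors $\varrho(1-\operatorname{dist}(t,4\mathbb Z))$, with $t$ affine in $y$. Each factor is computed exactly, at bounded width and depth $O(J)$, by repeated folds $t\mapsto|t-2^b|$.

Where $\chi(y)\ne0$, exactly one $\nu$ in the class contributes. Each of its coordinates is recovered by finding $k$ from a number $t\in[4k,4k+2]$. If $0\le k<2^{b+1}$, the digit of $2^b$ in $k$ equals

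$$\varrho(t-2^{b+2}+1)-\varrho(t-2^{b+2}).$$

Subtract $2^{b+2}$ times this digit and repeat. This computes $\nu$ at bounded width and depth $O(J)$. A linear map then encodes $\nu$ as one integer key.

**Step 3: Evaluation.** One table maps an active $\nu$ to the coefficients of $p_{z(\nu)}$ and the indices of the ancestors of $z(\nu)$. It has $O(w^2)$ entries of length $O(J)$. For each $j$, another table maps $z_j$ to the $O(r_j)$ scalar coefficients needed for $R_j(u)$. Here $r_j\le w$ and $|Z_j|r_j\lesssim w^2$. Formula (15) also selects the coordinates of $Ux$ that belong to $z_I$ and to each $z_{i(j)}$. All of this fits in width $O(Jw)$.

Evaluating (11) now takes $O(Jw)$ multiplications, arranged in boundedly many stages. Yarotsky's product network [26] performs each to accuracy $2^{-CJ}$ on a range of size $2^{CJ}$, at bounded width and depth $O(J)$. Clip the result to $[-1,1]$, multiply by $\chi$ in the same way, and sum over the residue classes. Clipping does not increase the error, because $|f|\le1$. It also bounds the arbitrary values produced where $\chi=0$.

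The network has width $O(Jw)$, depth $O(J)$ and parameters at most $2^{CJ}$. By (10), its error is $O(J^2\mathcal E(w^2,w))$. Choose $I$ maximal so that the width is at most $W$, and apply (14). □

## 4. Conclusions

Formula (1) gives the accuracy that remains when the ambient dimension is confined to one trainable linear map. Bounded width preserves the intrinsic rate up to the smoothness $\alpha$ of the manifold. A wider, trained embedding preserves it up to $\min\{5\alpha/2,\,3\alpha/2+d/4\}$. Beyond that threshold, no stable model with $m\le\sqrt N$ has the intrinsic rate with a dimension-independent constant.

The bounds match only up to logarithms. They concern approximation, and do not show that a training algorithm finds the embedding. Two regimes remain open. One is $m>\sqrt N$, where $U$ can serve as a memory larger than the rest of the network. The other is polynomial depth, which generally falls outside Definition 4.

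## References

1. Shi, J.; Labate, D. Dimension-independent approximations on low-dimensional manifolds using transformers. Manuscript.
2. Labate, D.; Shi, J. Low dimensional approximation and generalization of multivariate functions on smooth manifolds using deep ReLU neural networks. *Neural Networks* **2024**, *174*, 106223.
3. Kaplan, J.; et al. Scaling laws for neural language models. arXiv:2001.08361, **2020**.
4. Shaham, U.; Cloninger, A.; Coifman, R.R. Provable approximation properties for deep neural networks. *Appl. Comput. Harmon. Anal.* **2018**, *44*, 537–557.
5. Schmidt-Hieber, J. Deep ReLU network approximation of functions on a manifold. arXiv:1908.00695, **2019**.
6. Nakada, R.; Imaizumi, M. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *J. Mach. Learn. Res.* **2020**, *21*, 1–38.
7. Chen, M.; Jiang, H.; Liao, W.; Zhao, T. Nonparametric regression on low-dimensional manifolds using deep ReLU networks. *Inf. Inference* **2022**, *11*, 1203–1253.
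8. Jiao, Y.; Shen, G.; Lin, Y.; Huang, J. Deep nonparametric regression on approximate manifolds: Nonasymptotic error bounds with polynomial prefactors. *Ann. Statist.* **2023**, *51*, 691–716.
9. Nagler, T.; Langer, S. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, **2026**.
10. Eftekhari, A.; Wakin, M.B. New analysis of manifold embeddings and signal recovery from compressive measurements. *Appl. Comput. Harmon. Anal.* **2015**, *39*, 67–109.
11. Cai, J.F.; Li, D.; Sun, J.; Wang, K. Enhanced expressive power and fast training of neural networks by random projections. *CSIAM Trans. Appl. Math.* **2021**, *2*, 532–550.
12. Shen, Z.; Yang, H.; Zhang, S. Deep network approximation characterized by number of neurons. *Commun. Comput. Phys.* **2020**, *28*, 1768–1811.
13. Karnik, S.; Wang, R.; Iwen, M. Neural network approximation of continuous functions in high dimensions with applications to inverse problems. arXiv:2208.13305, **2022**.
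14. Havrilla, A.; Liao, W. Understanding scaling laws with statistical and approximation theory for transformer neural networks on intrinsically low-dimensional data. *NeurIPS* **2024**, *37*, 42162–42210.
15. Shi, Z.; Liao, W. Learning theory of transformers: Local-to-global approximation via softmax partition of unity. arXiv:2605.08811, **2026**.
16. Lai, Y.; Sun, D. Standard transformers achieve the minimax rate in nonparametric regression with $C^{s,\lambda}$ targets. arXiv:2602.20555, **2026**.
17. de Feo, F. Approximation theory for transformers. arXiv:2612.28866, **2026**.
18. Whitney, H. Differentiable manifolds. *Ann. of Math.* **1936**, *37*, 645–680.
19. Alon, N.; Gibbons, P.B.; Matias, Y.; Szegedy, M. Tracking join and self-join sizes in limited storage. *J. Comput. System Sci.* **2002**, *64*, 719–747.
20. Makovoz, Y. Random approximants and neural networks. *J. Approx. Theory* **1996**, *85*, 98–109.
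21. Siegel, J.W.; Xu, J. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* **2024**, *24*, 481–537.
22. Federer, H. Curvature measures. *Trans. Amer. Math. Soc.* **1959**, *93*, 418–491.
23. Niyogi, P.; Smale, S.; Weinberger, S. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* **2008**, *39*, 419–441.
24. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press, 2018.
25. Yun, C.; Sra, S.; Jadbabaie, A. Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity. *NeurIPS* **2019**, *32*.
26. Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks* **2017**, *94*, 103–114.
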